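# Tight approximation of smooth sensitivity for subgraph counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth sensitivity is a standard way to calibrate noise for subgraph counts under edge differential privacy, and a close approximation can be used in its place. We ask how closely it can be approximated in polynomial time, as a function of the smoothing parameter $\beta$. We obtain ratio $O(\beta^{-1/2})$ for 4-cycles, $O(\beta^{-2/3})$ for 4-cliques, and $O(1)$ for all other patterns on three or four nodes. For every pattern on $k\ge5$ nodes we obtain $O(\beta^{-(k-4)})$. Under the planted dense subgraph hypothesis, the exponents for the 4-cycle and for every clique are optimal. Earlier general methods lose $\beta^{-\Omega(k^2)}$ on $k$-cliques. Our approximations are themselves smooth, so they give unbiased private counts. Under the same hypothesis, no efficient unbiased mechanism of any design improves these exponents.

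## 1 Introduction

One edge can change a subgraph count enormously, although on a typical graph it changes the count very little. Nissim et al. [15] introduced the smooth sensitivity $S^*_\beta(G)$ so that a differentially private (DP) algorithm can benefit from this difference. The parameter $\beta$ is at most of the order of the privacy budget $\epsilon$, and is often much smaller. For Laplace noise one takes $\beta=\epsilon/(2\ln(2/\delta))$, so $\epsilon=1/8$ and $\delta=10^{-6}$ give $1/\beta>200$.

Efficient exact algorithms for $S^*_\beta$ are known for few patterns, such as triangles and stars [15, 11]. Nguyen et al. [14] showed that a factor $e^{O(\beta)}$ approximation is enough for privacy, and used this to speed up triangle counting. For general patterns they turned to higher-order local sensitivity. They also remarked on the absence of hardness results for smooth sensitivity itself.

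This raises a basic question. *How well can smooth sensitivity be approximated beyond triangles, and can a mechanism that is centered at the true count avoid approximating it?* To state our answer, for a pattern $H$ on $k\ge3$ nodes define

$$\kappa(H)=\begin{cases}k-4& k\ge5,\\ 2/3& H=K_4,\\ 1/2& H=C_4,\\ 0&\text{otherwise.}\end{cases}$$

Our contributions are as follows.

- For every fixed $H$, we compute in polynomial time a $\beta$-smooth upper bound within a factor $O(\beta^{-\kappa(H)})$ of $S^*_\beta$ (Theorem 2). The main tool makes a coarse approximation of a suitable form exactly smooth, at a constant factor cost (Theorem 1).

- Computing $S^*_\beta$ is NP-hard for every clique on at least five nodes (Theorem 3). Under the planted dense subgraph hypothesis, the exponent $\kappa(H)$ is optimal for $C_4$ and for all $K_k$ with $k\ge4$. Long paths and cycles need exponent at least $1/2$ (Theorem 4).

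- These exponents also govern private release. With unlimited time, an unbiased $\epsilon$-DP count can have error $O(S^*_\epsilon/\epsilon)$ on every graph. For $C_4$ and cliques, under the same hypothesis, requiring polynomial time costs a factor $\epsilon^{-\kappa(H)}$, up to an arbitrarily small change in the exponent (Theorem 5).

Proofs omitted from the main text are given in full in the appendices.

## 2 Related Work

| Method | $C_4$ | $K_4$ | $K_k$, $k\ge5$ |
|---|---|---|---|
| Residual sensitivity [8]; higher-order local sensitivity [14] | $\ge2$ | $\ge4$ | $\ge k(k-2)/2$ |
| Theorem 2 | $1/2$ | $2/3$ | $k-4$ |
| Conditional lower bound (Theorem 4) | $1/2$ | $2/3$ | $k-4$ |

*Table 1: Exponent of $1/\beta$ in the worst-case ratio to $S^*_\beta$. For [14] we take $\beta=\epsilon$.*

The closest earlier algorithms are the residual sensitivity of Dong and Yi [8] and the higher-order local sensitivity of [11, 14]. The latter was recently adapted to range queries [4]. Residual sensitivity is a constant factor approximation when $\beta$ is constant. However, for a pattern with $\ell$ edges, both methods use a sensitivity bound of order at least $\beta^{-(\ell-1)}$, even on the edgeless graph. On that graph $S^*_\beta$ is $\Theta(\beta^{-1})$ for $C_4$ and $\Theta(\beta^{-(k-2)/2})$ for $K_k$, $k\geq4$. This gives the first row of Table 1. The hardness results of [11, 16] concern exact computation of local sensitivity at a given distance.

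Asi and Duchi [1] prove instance-specific lower bounds for unbiased mechanisms. Dong and Yi [8] show that smooth sensitivity is neighborhood-optimal for constant $\epsilon$. Lemma 6 is in the same spirit, and we use it to transfer computational hardness. If bias is allowed, polynomial time mechanisms come within polylogarithmic factors of $LS(G)/\epsilon$, where $LS$ is the local sensitivity [5, 7]. Unbiasedness is therefore essential in Theorem 5.

We use several known ideas. Our smoothing step is a multiplicative form of McShane's extension [13]. We make it efficient by fractional deletion, a device used by Blocki et al. [3] to estimate the distance to bounded-degree graphs. The counting in Lemma 4 follows Kővári, Sós and Turán [12].

## 3 Preliminaries

Fix a pattern $H$ with $k\ge3$ nodes, $\ell$ edges and no isolated nodes. Hidden constants may depend on $H$. Graphs have a public node set $V$ of size $n\ge k$, and we identify a graph with its edge set. A *copy* is a subgraph of the complete graph on $V$ that is isomorphic to $H$. Let $f(G)$ count the copies contained in $G$. Counting embeddings, as in [14], only multiplies $f$ by a constant.

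**Privacy and sensitivity.** We write $G\sim G'$ if the two graphs differ in one edge. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(G)\in O]\le e^\epsilon\Pr[M(G')\in O]+\delta$ for all $G\sim G'$ and all events $O$. It is $\epsilon$-DP if $\delta=0$, and *unbiased* if $\mathbb E M(G)=f(G)$ for all $G$.

For a pair of nodes $p$, let $f(G,p)$ count the copies $C$ with $p\in C\subseteq G\cup\{p\}$. The local sensitivity is $LS(G)=\max_p f(G,p)$. Since it is monotone in $G$, the local sensitivity at distance $d$ and the smooth sensitivity are

$$LS^{(d)}(G)=\max_{|F|\le d,\ p}f(G\cup F,p),\qquad S^*_\beta(G)=\max_{d\ge0}e^{-\beta d}LS^{(d)}(G).$$

**Definition 1** ([15]). *A function $B$ is a $\beta$-smooth upper bound if $B(G)\ge LS(G)$ for all $G$, and $B(G')\le e^\beta B(G)$ for all $G\sim G'$.*

**Lemma 1** ([15]; see also [8, Section 2.3]). *$S^*_\beta$ is the pointwise smallest $\beta$-smooth upper bound. Let $X$ have density proportional to $1/(1+x^4)$, so that it has mean 0 and variance 1. If $B$ is an $(\epsilon/10)$-smooth upper bound, then $f(G)+10B(G)X/\epsilon$ is $\epsilon$-DP.*

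**Problem statement.** Given $G$ and a rational $\beta\in[1/n,1]$, a *$K$-approximation* outputs a number in $[S^*_\beta(G),K S^*_\beta(G)]$ with probability at least $2/3$. We seek the best ratio $K=K(\beta)$ achievable in polynomial time.

Throughout, let $t=\lceil1/\beta\rceil+\ell$. Thus $t=\Theta(1/\beta)$ and $t=O(n)$.

**Lemma 2.** *For $d\ge t$, we have $LS^{(d)}\le(ed/t)^\ell LS^{(t)}$. Consequently:*

1. *$S^*_\beta=\Theta(LS^{(t)})$;*
2. *$f(G\cup F,p)=O(S^*_\beta(G))$ whenever $|F|=O(t)$;*
3. *changing $\beta$ by a constant factor changes $S^*_\beta$ by at most a constant factor.*

*Proof.* Fix $p$ and $F$ with $t\le|F|\le d$, and keep a uniformly random $t$-subset of $F$. A copy that needs $j\le\ell$ pairs of $F$ survives with probability $\binom tj/\binom{|F|}j\ge(t/(ed))^\ell$. This proves the inequality. Since $1\le\beta t\le\ell+2$,

$$e^{-\ell-2}LS^{(t)}\le S^*_\beta\le \sup_{x\ge1}e^{-x}(ex)^\ell\cdot LS^{(t)}.$$

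This is (1). Parts (2) and (3) follow from (1) and the inequality. □

**Hardness assumption.** Fix constants with $0<\gamma<1/2$ and $0<b\gamma<a<b<1$, and let $\tau=N^\gamma$. The *null* graph is $G(N,N^{-a})$. In the *planted* graph, each node joins a hidden set independently with probability $\tau/N$. Pairs inside that set are then edges with probability $\tau^{-b}$ instead of $N^{-a}$.

**Hypothesis 1** (Planted dense subgraph). *For any such constants, no randomized polynomial time algorithm distinguishes the two distributions with success probability $1-o(1)$.*

This is the log-density threshold of Bhaskara et al. [2]. It has been proved for low-degree polynomial tests [6, Theorem 2.2], and is supported by sum-of-squares lower bounds [10].

## 4 From coarse approximations to smooth upper bounds

A coarse approximation can jump by a large factor between neighboring graphs, so it cannot be used directly as a noise scale. We show how to remove the jumps when the approximation is built from counts of small edge sets.

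For a list of nonnegative numbers, let $\mathrm{top}_t$ be the sum of its $t$ largest entries, or of all entries if there are fewer. For a multiset $\mathcal P$ of edge sets, each of size at most $\ell$, let $N_{\mathcal P}(G)$ count the members contained in $G$.

**Definition 2.** *A certificate is a function of the form*

$$U(G)=\max_i\ c_i\cdot\mathrm{top}_t\big(N_{\mathcal P_{ij}}(G)\big)_j$$

*that satisfies $U\ge S^*_\beta$. The rationals $c_i\ge0$ and the multisets $\mathcal P_{ij}$ do not depend on $G$, and can all be listed in polynomial time.*

Constant terms are allowed in the maximum, by taking $\mathcal P=\{\emptyset\}$. Given nonnegative weights $w$ on pairs of nodes, define $U(G,w)$ by replacing each $N_{\mathcal P}(G)$ with

$$\sum_{P\in\mathcal P,\ P\subseteq G}\Big(1-\sum_{p\in P}w_p\Big)_+ .$$

The weight $w_p$ represents a fractional deletion of $p$.

> **Algorithm 1** Smoothing a certificate
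>
> **Input:** $G$, $\beta$, a certificate $U$
>
> 1. For $d=0,\dots,\binom n2$, compute $\lambda_d(G)=\min\{U(G,w):w\ge0,\ \|w\|_1\le d\}$.
> 2. Return $B(G)=c_H\min_d(1+\beta)^d\lambda_d(G)$, where $c_H$ is a sufficiently large constant.

**Theorem 1.** *Algorithm 1 runs in polynomial time. Its output $B$ is a $\beta$-smooth upper bound with $B\le c_HU$.*

*Proof.* For $z\ge0$ we have $\mathrm{top}_t(z)=\min_{\theta\ge0}\big(t\theta+\sum_j(z_j-\theta)_+\big)$. So each $\lambda_d$ is the value of a linear program of polynomial size. Taking $d=0$ gives $B\le c_HU$. The value $\lambda_d$ is constant for $d\ge\binom n2$, so the minimum in step 2 may be taken over all $d\ge0$.

For smoothness, let $G'=G\cup\{p\}$. For every $w$,

$$U(G',w+\mathbf 1_p)\le U(G,w)\le U(G',w).$$

Hence $\lambda_{d+1}(G')\le\lambda_d(G)\le\lambda_d(G')$, which gives $B(G)\le B(G')\le(1+\beta)B(G)$.

It remains to show that $B\ge LS$. Fix $d$, and let $w$ attain $\lambda_d(G)$. Obtain $G_0$ from $G$ by deleting the edges of weight greater than $1/(2\ell)$. There are at most $2\ell d$ of them. Every set of at most $\ell$ edges of $G_0$ has weight at most $1/2$, so $U(G_0)\le2\lambda_d(G)$. By Lemma 2 and $S^*_\beta(G_0)\le U(G_0)$,

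$$LS(G)\le LS^{(t+2\ell d)}(G_0)\le O\big((1+\beta d)^\ell\big)S^*_\beta(G_0)\le O\big(e^{\beta d/2}\big)\lambda_d(G).$$

Since $e^{\beta/2}\le1+\beta$, a large enough $c_H$ gives $B\ge LS$. □

### 4.1 Application: a certificate for every pattern

Let $p$ be a pair, and let $Y$ be a set of nodes disjoint from $p$. Let $T(p,Y)$ count the copies that contain the edge $p$ and all nodes of $Y$, and whose edges belong to $G$ except possibly those inside $p\cup Y$. For $0\le r\le k-3$, define

$$A_r(G)=\max_p\ \mathrm{top}_t\big(T(p,Y)\big)_{|Y|=r}.$$

We also need a term for copies built entirely from added edges. Writing $2K_2$ for two disjoint edges, set

- $\rho=1$ if $k=3$ or $H\in\{2K_2,C_4,K_4\}$;
- $\rho=(k-2)/2$ if $k\ge6$ or $H=K_5$;
- $\rho=2$ for the remaining patterns on four or five nodes.

Let $\Phi(G)=\max\{t^\rho,A_0(G),\dots,A_{k-3}(G)\}$.

**Lemma 3.** $\Phi=O(S^*_\beta)$.

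**Lemma 4.** $S^*_\beta=O(t^{\kappa(H)}\Phi)$.

Both lemmas are proved in Appendix A. Each term of $\Phi$ corresponds to an explicit way of adding $O(t)$ edges, which gives Lemma 3. For Lemma 4, we classify copies by which of their nodes are touched by added edges. The fractional exponents arise when every node outside $p$ is touched.

**Theorem 2.** *For every fixed $H$, a deterministic polynomial time algorithm computes a $\beta$-smooth upper bound $B$ with*

$$S^*_\beta\le B\le O(\beta^{-\kappa(H)})\,S^*_\beta.$$

*Proof.* Each $T(p,Y)$ has the form $N_{\mathcal P}(G)$: take the copies containing $p$ and $Y$, and remove from each its edges inside $p\cup Y$. By Lemma 4, a constant multiple of $t^{\kappa(H)}\Phi$, with coefficients rounded up, is a certificate. Apply Theorem 1 and Lemmas 1 and 3. □

## 5 Hardness of approximating smooth sensitivity

For cliques, we build a graph in which adding an edge amounts to selecting a node of another graph. Let $H=K_k$ with $k\ge5$, and let $r=k-3$. Given a graph $\Gamma$ on a set $W$ of $N$ nodes, let $D(d)$ be the largest number of $r$-cliques of $\Gamma$ spanned by at most $d$ nodes. Put $L=N^k$ and construct $G_\Gamma$ as follows.

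1. Add two nodes $u,v$. Make $W\cup\{v\}$ a clique, and add the edge $uv$.
2. For each $r$-clique $Y$ of $\Gamma$, add $L$ *auxiliary* nodes, each adjacent exactly to $Y\cup\{u,v\}$.

**Lemma 5.** *For every $d\ge0$,*

$$L\,D(d)\le LS^{(d)}(G_\Gamma)\le L\max\Big\{D(d),\ \min\Big\{D(d+1),\tbinom d{r-1}\Big\}\Big\}+(N+2d+4)^{k-2}.$$

*Proof.* For the lower bound, join $u$ to a set attaining $D(d)$ and take $p=uv$.

For the upper bound, fix $p$ and $F$ with $|F|\le d$. At most $(N+2d+4)^{k-2}$ copies through $p$ have all their nodes in $W\cup\{u,v\}\cup V(F\cup\{p\})$. Every other counted copy contains an auxiliary node untouched by $F\cup\{p\}$. That node has degree $k-1$, so the copy consists of it and its neighborhood $Y\cup\{u,v\}$. This forces

$$Y\subseteq R:=\{x\in W:ux\in F\cup\{p\}\}.$$

If $p$ does not join $u$ to $W$, then $|R|\le d$, and there are at most $D(d)$ choices of $Y$. If $p=ux$ with $x\in W$, then $|R|\le d+1$ and $x\in Y$. There are then at most $\min\{D(d+1),\binom d{r-1}\}$ choices. Each $Y$ accounts for at most $L$ copies. □

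**Theorem 3.** *For each fixed $k\ge5$ and $H=K_k$, computing $S^*_\beta(G)$ from $G$ and $\beta$ is NP-hard, even within additive error 1.*

**Theorem 4.** *Assume Hypothesis 1, and fix $\eta>0$.*

1. *If $H=C_4$, or $H=K_k$ with $k\ge4$, then $S^*_\beta$ has no polynomial time $O(\beta^{-\kappa(H)+\eta})$-approximation.*
2. *If $H$ is a path or a cycle with at least eight edges, then $S^*_\beta$ has no polynomial time $O(\beta^{-1/2+\eta})$-approximation.*

*In both parts, the hard instances have $\beta=n^{-\Theta(1)}$.*

The proofs are in Appendix B. The gadget above gives no hardness when $k=4$. In that case we use the random graph itself, at density $N^{-1/2}$ for $C_4$ and $N^{-1/3}$ for $K_4$.

## 6 Tight bounds for unbiased private counts

An unbiased mechanism need not compute any sensitivity explicitly. Nevertheless, the spread of its output yields a smooth upper bound. In this section $10/n\le\epsilon\le1/2$. For $K\ge1$, call $M$ *$K$-competitive* if

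$$\big(\mathbb E(M(G)-f(G))^2\big)^{1/2}\le K\,S^*_\epsilon(G)/\epsilon\quad\text{for all }G.$$

**Lemma 6.** *There is a constant $c>0$, depending only on $H$, with the following property. Let $M$ be unbiased. Suppose that $M$ is either $\epsilon$-DP, or both $K$-competitive and $(\epsilon,\delta)$-DP with $\delta\le c(\epsilon/K)^2$. Then, for every $G$,*

$$\mathbb E|M(G)-f(G)|=\Omega(S^*_\epsilon(G)/\epsilon).$$

The proof is in Appendix C. By Lemmas 1 and 2, an $O(1)$-competitive unbiased $\epsilon$-DP mechanism exists if running time is unrestricted. So $K$ measures the loss against the best unbiased $\epsilon$-DP mechanism on each graph.

**Theorem 5.** *For every fixed $H$, there is a polynomial time, unbiased, $\epsilon$-DP mechanism that is $O(\epsilon^{-\kappa(H)})$-competitive.*

*Assume Hypothesis 1, and let $H$ be $C_4$ or $K_k$ with $k\ge4$. For any fixed $0<\eta\le\kappa(H)$, no polynomial time unbiased mechanism is both $O(\epsilon^{-\kappa(H)+\eta})$-competitive and $(\epsilon,\epsilon^{2\kappa(H)+2})$-DP.*

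*Proof.* For the first claim, use Theorem 2 with $\beta=\epsilon/10$, followed by Lemma 1 and Lemma 2(3). As usual, we count drawing the continuous noise as one operation.

For the second, suppose $M$ is such a mechanism, with $K=O(\epsilon^{-\kappa(H)+\eta})$. Lemma 6 applies once $\epsilon$ is small enough. Hence $\mu=\mathbb E|M(G)-f(G)|$ satisfies

$$\Omega(S^*_\epsilon(G))\le\epsilon\mu\le KS^*_\epsilon(G),$$

and $|M(G)-f(G)|$ has variance $O(K^2\mu^2)$. Compute $f(G)$ by enumeration, and run $M$ independently $O(K^2)$ times. By Chebyshev's inequality, the average absolute error is within a factor 2 of $\mu$ with probability at least $2/3$. After rescaling, this is a polynomial time $O(K)$-approximation of $S^*_\epsilon$, contradicting Theorem 4. □

## 7 Conclusions and future work

Under Hypothesis 1, we determined the best polynomial time approximation exponent for every clique and every pattern on three or four nodes. Cliques are the hardest patterns of each size. The same exponents give the cost of efficiency for unbiased private counts. The algorithms and the NP-hardness theorem do not use the hypothesis.

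The exact exponents of other patterns remain open, including those of long paths and cycles. We have not optimized constants or run experiments. Algorithm 1 solves linear programs of size $n^{O(k)}$, and a faster smoothing step would be needed for large networks.

## A Missing proofs of Section 4.1

**Proof of Lemma 3.** By Lemma 2(2), it suffices to realize each term of $\Phi$, up to a constant, as $f(G\cup F,p)$ with $|F|=O(t)$.

For $A_r$, take the pair $p$ and the at most $t$ sets $Y_i$ that attain it. Let $F$ consist of all pairs inside the sets $p\cup Y_i$. Every copy counted by $T(p,Y_i)$ is counted by $f(G\cup F,p)$. A copy contains at most $2^k$ of the sets $Y_i$, so $A_r\le2^kf(G\cup F,p)$.

For $t^\rho$ we use two constructions, recalling that $t=O(n)$.

- A complete graph on $\min\{n,k+\lceil\sqrt t\rceil\}$ nodes has $O(t)$ edges. It has $\Omega(t^{(k-2)/2})$ copies through any one edge.
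- Suppose $H$ has an edge and $j$ pairwise nonadjacent nodes outside that edge. Among $\min\{n,k+t\}$ nodes, choose $k-j$ and join them to each other and to the rest. This uses $O(t)$ edges and gives $\Omega(t^j)$ copies through one pair.

The second construction always applies with $j=1$. It applies with $j=2$ unless the nodes outside each edge of $H$ form a clique. For $k=4$, that condition makes $H$ a union of perfect matchings, so $H\in\{2K_2,C_4,K_4\}$. For $k=5$, any edge forces a triangle on the other three nodes. The edges of that triangle then force all remaining pairs, so $H=K_5$. This covers every case in the definition of $\rho$. □

**Proof of Lemma 4.** By Lemma 2(1), it suffices to bound $f(G\cup F,p)$ for $|F|\le t$. Let $Z=V(F)\setminus p$ and $z=|Z|\le2t$.

For a counted copy $C$, put $Y=V(C)\cap Z$. Every edge of $C$ outside $G$ lies inside $p\cup Y$, so $C$ is counted by $T(p,Y)$. For $r\le k-3$, the number of copies with $|Y|=r$ is therefore at most

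$$\sum_{Y\subseteq Z,\ |Y|=r}T(p,Y)\le\big\lceil(2t)^r/t\big\rceil A_r=O(t^{\kappa(H)}\Phi).$$

Let $Q$ be the number of remaining copies. All their nodes outside $p$ lie in $Z$, so $Q=O(t^{k-2})$. Unless $H\in\{2K_2,C_4,K_4,K_5\}$, we have $\kappa(H)+\rho\ge k-2$, and the proof is complete.

For the four exceptions, let $d_x$ denote the degree of $x$ in $G[Z]$. We will use that, for every pair $uv$,

$$\sum_{y\in Z\setminus\{u,v\}}T(uv,\{y\})\le2A_1.\tag{1}$$

*Case $H=2K_2$.* The edge other than $p$ lies in $F$ or in $G$. Hence $Q\le t+A_0\le2\Phi$.

*Case $H=C_4$.* The two nodes outside $p$ are adjacent in the copy, so $Q=O(t+\sum_xd_x)$. Consider an ordered path $v,x,y$ in $G[Z]$ and any fourth node $u\in V$. The cycle $u,v,x,y$ is counted by $T(uv,\{y\})$. Summing (1) over $u\in V$ and $v\in Z$ gives

$$(n-3)\sum_xd_x(d_x-1)\le2nzA_1.$$

Thus $\sum_x(d_x-1)_+^2\le8zA_1$. By Cauchy–Schwarz, $\sum_xd_x\le z+z\sqrt{8A_1}$. Since $t$ and $A_1$ are at most $\Phi$,

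$$Q=O(t+tA_1^{1/2})=O(t^{1/2}\Phi).$$

*Case $H=K_4$.* Again $Q=O(t+\sum_xd_x)$. Now $T(uv,\{y\})$ is the number of common neighbors of $u,v,y$. Summing (1) over $u,v\in Z$ gives

$$\sum_x(d_x-2)_+^3\le\sum_xd_x(d_x-1)(d_x-2)\le2z^2A_1.$$

By Hölder's inequality, $\sum_xd_x\le2z+z^{2/3}(2z^2A_1)^{1/3}$. Therefore

$$Q=O(t+t^{4/3}A_1^{1/3})=O(t^{2/3}\Phi).$$

*Case $H=K_5$.* Here $Q$ is at most the number of triangles in $(G\cup F)[Z]$. At most $2t^2$ of these use an edge of $F$. For an edge $g$ of $G[Z]$, let $m_g$ count the triangles of $G[Z]$ that contain it. The quantity $T(uv,\{y\})$ is the number of edges in the common neighborhood of $u,v,y$. So (1) gives

$$\sum_g m_g(m_g-1)(m_g-2)\le2z^2A_1.$$

There are at most $z^2$ edges $g$, so Hölder's inequality gives $\sum_gm_g\le2z^2+z^2(2A_1)^{1/3}$. Since $t^{3/2}$ and $A_1$ are at most $\Phi$,

$$Q=O(t^2+t^2A_1^{1/3})=O(t\Phi).\qquad\square$$

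## B Missing proofs of Section 5

**Proof of Theorem 3.** We reduce from deciding whether $\Gamma$ has an $s$-clique. We may assume that $s\le N$ and that $s$ exceeds a large constant.

Let $\phi(x)=\ln(x/(x-r))$. The interval $(\phi(s+1),\phi(s))$ has length $\Theta(s^{-2})$. Choose a rational $\beta$ with $O(\log s)$ bits in its middle third, so that $\beta=\Theta(1/s)$.

Put $g(d)=e^{-\beta d}\binom dr$. For $d>r$ we have $g(d)/g(d-1)=e^{\phi(d)-\beta}$, and $\phi$ is decreasing. Also $g(s)=\Theta(s^r)$ and $r\ge2$. Hence, for every $d\ne s$,

$$g(d)\le(1-\Omega(s^{-2}))\,g(s)\le g(s)-\Omega(1).$$

If $\Gamma$ has an $s$-clique, Lemma 5 gives $S^*_\beta(G_\Gamma)\ge Lg(s)$.

Otherwise $D(s)\le\binom sr-1$. Since $e^{-\beta s}=\Theta(1)$ and $D(d)\le\binom dr$, it follows that $e^{-\beta d}D(d)\le g(s)-\Omega(1)$ for all $d$. The other terms in Lemma 5 satisfy, uniformly in $d$,

$$e^{-\beta d}\tbinom d{r-1}=O(s^{r-1})\le g(s)/2,\qquad e^{-\beta d}(N+2d+4)^{k-2}=O(N^{k-2})=o(L).$$

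So $S^*_\beta(G_\Gamma)\le Lg(s)-\Omega(L)$. An estimate with additive error 1 separates the two cases. □

**Proof of Theorem 4.** Let $\Gamma$ be drawn from one of the distributions in Hypothesis 1. Set $\beta=1/\lceil\tau\rceil$, so that $t=\Theta(\tau)$. In each case we construct a graph whose smooth sensitivity differs between the two distributions by the claimed factor, with probability $1-o(1)$. Taking the median of $O(\log N)$ runs of the approximation algorithm then contradicts the hypothesis.

Below, $\zeta>0$ is a constant that is sufficiently small in terms of $\eta$ and $H$, and hidden constants may depend on it. We always choose $\gamma<a$. The following two properties then hold with probability $1-o(1)$.

**(N)** *In the null graph, every set of $s=O(t)$ nodes spans fewer than $\Delta s$ edges, where $\Delta=\lceil2/(a-\gamma)\rceil$.* Indeed, a union bound gives failure probability at most

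$$\sum_{1\le s\le O(t)}N^s\binom{s^2}{\Delta s}N^{-a\Delta s}\le\sum_{1\le s\le O(t)}\big(N(esN^{-a})^\Delta\big)^s=O(1/N).$$

**(P)** *In the planted graph, the hidden set has $\Theta(t)$ nodes and $\Omega(t^{2-b})$ edges. If $b\binom r2<1$, it has $\Omega(t^{r-b\binom r2})$ cliques of size $r$.* The first statement follows from Chernoff bounds. The second is the standard second moment result [9, Section 3.1]. It says that the count of a fixed graph is asymptotic to its mean, in probability, if the expected counts of all its nonempty subgraphs tend to infinity.

*Case $H=K_k$, $k\ge5$.* Take $a=\zeta$, $b=2\zeta$ and $\gamma=\zeta/2$, and use $G_\Gamma$.

In the null case, (N) shows that any $t+1$ nodes of $\Gamma$ induce a $2\Delta$-degenerate graph. Such a graph has $O(t)$ cliques of size $r$. Lemmas 2 and 5 then give $S^*_\beta=O(Lt)$.

In the planted case, (P) and the same lemmas give $S^*_\beta=\Omega(Lt^{r-b\binom r2})$. The ratio is $\Omega(t^{k-4-\zeta r(r-1)})$.

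*Case $H\in\{C_4,K_4\}$.* Let $q$ be the common degree of the nodes of $H$, so that $q\in\{2,3\}$ and $\kappa(H)=1-1/q$. Take $a=1/q$, $b=1/q+\zeta$ and $\gamma=1/q-\zeta$, and use $G=\Gamma$.

In the planted case, choose a pair $p$ outside the hidden set and join both its nodes to that set. This adds $O(t)$ edges, and each edge of the hidden set gives a copy through $p$. Hence $S^*_\beta=\Omega(t^{2-1/q-\zeta})$.

In the null case, Chernoff and union bounds give two further properties with probability $1-o(1)$. Every $q$ nodes have $O(\log N)$ common neighbors, and every $q-1$ nodes have $O(N^{1/q})$ common neighbors.

Fix $p$ and $F$ with $|F|\le t$, and let $Z=V(F)\setminus p$. Consider a counted copy whose nodes outside $p$ are $x$ and $y$. In the copy, these nodes are adjacent to each other, and each is adjacent to $q-1$ nodes of $p$.

- By (N), there are $O(t)$ copies with $x,y\in Z$.
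- Otherwise, say $y\notin Z$. Either $x\in Z$, or $x$ is a common $\Gamma$-neighbor of $q-1$ nodes of $p$. This leaves $O(t+N^{1/q})$ choices for $x$. Then $y$ is a common $\Gamma$-neighbor of $q$ nodes among $p\cup\{x\}$, which leaves $O(\log N)$ choices.

So $S^*_\beta=O(N^{1/q}\log N)=O(t^{1/(1-q\zeta)}\log t)$. The exponent of $t$ in the ratio tends to $1-1/q$ as $\zeta\to0$.

*Paths and cycles with $\ell\ge8$ edges.* Draw $\Gamma$ with the parameters used for $C_4$. Put $L=N^{\ell+1}$ and add new nodes $u,v$.

- For a cycle, connect $u$ and $v$ by $L$ internally disjoint new paths of length $\ell-4$, called *strands*. Put $\Lambda=L$.
- For a path, connect $u$ to a new node $u'$ by $L$ strands of length $\ell-6$. Attach $L^2$ new leaves to each of $u'$ and $v$. Put $\Lambda=L^5$.

In the planted case, choose $x\in V(\Gamma)$ outside the hidden set. Take $p=ux$, and join $x$ and $v$ to the hidden set. Each edge $yz$ of that set gives a path $u,x,y,z,v$, which extends to at least $\Lambda$ copies. Hence $S^*_\beta=\Omega(\Lambda t^{3/2-\zeta})$.

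In the null case, fix $p$ and $F$ with $|F|\le t$. Call a leaf *touched* if it lies in $V(F\cup\{p\})$, and a strand *touched* if one of its internal nodes does. Let $Z$ consist of $V(F\cup\{p\})$, the nodes of the touched strands, and $u,v$ (and $u'$ for paths). Then $|Z|=O(t)$, and $(G\cup F)[Z]$ has $O(t)$ edges by (N).

A copy through $p$ traverses at most one untouched strand completely, since two would form a cycle that avoids $p$. Any other untouched strand whose interior it meets must contain an endpoint of the copy. An untouched leaf in the copy must also be an endpoint. Once these strands and leaves are chosen, there are $O(N^{\ell+1})=O(L)$ ways to complete the copy.

Call a copy *regular* if it traverses an untouched strand and, when $H$ is a path, ends at two untouched leaves. Irregular copies have $O(1)$ choices of untouched strands and leaves in the cycle case, and $O(L^4)$ in the path case. So there are $O(\Lambda)$ irregular copies.

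A regular copy is determined by one of at most $\Lambda$ choices of strand and leaves, together with a path $u,x,y,z,v$ on $V(\Gamma)\cup Z$ that contains $p$. Neither $u$ nor $v$ has a $G$-neighbor in $\Gamma$, so $x,z\in Z$.

- If $p$ is $xy$ or $yz$, only one node remains to be chosen, and it lies in $Z$. This gives $O(t)$ paths.
- If $p=ux$, there are $O(t)$ choices of the edge $yz$ with $y\in Z$. When $y\notin Z$, it is a common $\Gamma$-neighbor of $x$ and $z$, which gives $O(t\log N)$ choices. The case $p=zv$ is symmetric.

Therefore $S^*_\beta=O(\Lambda t\log N)$, and the ratio is $\Omega(t^{1/2-\zeta}/\log t)$. □

## C Missing proof of Section 6

**Proof of Lemma 6.** Let $J(G)=\min_m\mathbb E|M(G)-m|$. It suffices to bound $J$ from below.

Fix $G\sim G'$, and let $P$ and $P'$ be the laws of $M(G)$ and $M(G')$. The measure $(P'-e^\epsilon P)_+$ has mass at most $\delta$ and is dominated by $P'$. By Cauchy–Schwarz, every $h\ge0$ satisfies

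$$\mathbb E_{P'}h\le e^\epsilon\,\mathbb E_Ph+\big(\delta\,\mathbb E_{P'}h^2\big)^{1/2}.\tag{2}$$

The last term is absent when $\delta=0$. The same inequality holds with $P$ and $P'$ exchanged.

Let $m$ be a median of $M(G)$, and let $h_\pm(x)=(\pm(x-m))_+$. Then $J(G)=\mathbb E_P(h_++h_-)$.

If $\delta=0$, set $\xi(G)=0$. Otherwise, let $\sigma=KS^*_\epsilon(G)/\epsilon$ and set $\xi(G)=5\sigma\sqrt\delta$. A median is within one standard deviation of the mean, so $|m-f(G)|\le\sigma$. It follows that

$$\|M(G)-m\|_2\le2\sigma,\qquad \|M(G')-m\|_2\le e^\epsilon\sigma+LS(G)+\sigma\le5\sigma.$$

In both cases, the last term of (2) is at most $\xi(G)$ for $h\in\{h_+,h_-,h_++h_-\}$, in either direction. Taking $h=h_++h_-$ gives

$$J(G')\le e^\epsilon J(G)+\xi(G).\tag{3}$$

Taking $h=h_\pm$ in both directions, and using $1-e^{-\epsilon}\le e^\epsilon-1$, gives

$$|\mathbb E_{P'}h_\pm-\mathbb E_Ph_\pm|\le(e^\epsilon-1)\,\mathbb E_Ph_\pm+\xi(G).$$

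Since $M$ is unbiased and $h_+(x)-h_-(x)=x-m$, we obtain

$$|f(G')-f(G)|\le B(G):=(e^\epsilon-1)J(G)+2\xi(G).$$

Thus $B\ge LS$. By (3) and $\xi(G')\le e^\epsilon\xi(G)$,

$$B(G')\le e^\epsilon(e^\epsilon-1)J(G)+(3e^\epsilon-1)\xi(G)\le e^{2\epsilon}B(G).$$

So $B$ is a $2\epsilon$-smooth upper bound. Lemmas 1 and 2 give $B\ge S^*_{2\epsilon}\ge c'S^*_\epsilon$ for a constant $c'>0$ that depends only on $H$.

Finally, $2\xi\le10\sqrt c\,S^*_\epsilon$. Choosing $c=(c'/20)^2$ yields $(e^\epsilon-1)J\ge c'S^*_\epsilon/2$, as required. □
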